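# Instance-Optimal Learning of Parameter Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When can a researcher who describes a parameter region by random sampling stop drawing? Montiel Olea and Nesbit show that, under the least favorable sampling distribution, learning the tightest band around a $d$-dimensional region takes of the order of $(d+\ln(1/\delta))/\epsilon$ draws. We keep their algorithm, their loss and their distribution-free guarantee, and let the sample size depend on the draws. We determine, up to universal constants, the number of draws needed under *each* sampling distribution. One explicit stopping rule comes within a factor of order $1+\ln\ln(16d)/\ln(1/\delta)$ of this number for all distributions at once, and no rule achieves a smaller order. For a fixed sample size the factor is of order $1+d/\ln(1/\delta)$. We also couple the misclassification errors at all sample sizes with a single sequence of independent uniform variables. The coupling allows the draws that touch the band to be used in a sequential test as if they were errors on fresh data. For sign-restricted structural vector autoregressions, under a condition on the dominant roots, the expected number of draws is bounded uniformly in the number of horizons. (JEL-Classification: C1, C32)

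## 1 Introduction

Identified sets, confidence sets and credible sets are often reported by simulation. Let $S$ be a set of admissible parameters and let $\lambda(\theta)\in\mathbb R^d$ be the object of interest, such as an impulse response function in a structural vector autoregression (SVAR). The researcher takes $M$ independent draws from a distribution $P$ on $S$ and plots the smallest and largest value of each coordinate. The resulting band $[\widehat\lambda_M]$ approximates $[\lambda(S)]$, the tightest band around the region $\lambda(S)$.

Montiel Olea and Nesbit (2020), henceforth MON, judge this approximation by its misclassification error $L_M$, the probability that a new draw falls outside $[\widehat\lambda_M]$. Their main result (Theorem 3) concerns the smallest $M$ for which $L_M<\epsilon$ with probability $1-\delta$ under every $P$. It bounds this number from above by

$$\min\{2d\ln(2d/\delta),\ e(2d+\ln(1/\delta))\}/\epsilon. \tag{1}$$

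Under a regularity condition, and for $\epsilon,\delta\le 1/8$, it bounds the number from below by $\max\{(1-\epsilon)\ln(1/\delta),3d/16\}/\epsilon$.

The term $d$ in the lower bound comes from a distribution under which each of the $2d$ endpoints needs a draw of its own. In applications one draw may set the endpoint at many horizons. This paper asks how many draws are needed under the distribution actually used, when the guarantee must still hold under all distributions.

**Known results:** For a sample size fixed in advance, the gap in MON's theorem is closed by the theory of tolerance regions (Wald (1943); Tukey (1947, 1948)) or of scenario optimization (Campi and Garatti (2008)). These give

$$\mathbb P(L_M\ge\epsilon)\le \mathbb P\big(\mathrm{Bin}(M,\epsilon)\le 2d-1\big), \tag{2}$$

which is attained when $\epsilon<1/(2d)$.

Later work bounds the error in terms of the observed number of draws that determine the output (Campi and Garatti (2018); Garatti and Campi (2026)). Calafiore (2026, Theorem 1) finds the sharp bound of this kind at one sample size, for a class of rules that includes bands. The closest sequential work is Garatti, Carè and Campi (2023), who enlarge the sample until it is large relative to that observed number.[1] We are not aware of earlier lower bounds for this problem that match an upper bound under every sampling distribution.

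[1] Sequential tolerance regions go back at least to Saunders (1960). Stopping after a successful check on fresh draws is standard in learning and control (Angluin (1988); Schuurmans and Greiner (1995); Oishi (2007)). Narayanan et al. (2024) study instance optimality in other sequential estimation problems.

**The number of draws under each distribution:** Let $m^*(P)$ be the smallest expected number of draws under $P$ among all stopping rules that deliver MON's guarantee for every region and every distribution. The rule may be designed with $P$ in mind. Our main result (Theorem 3) shows that, with no regularity condition, $m^*(P)$ is within universal constants of the first $n$ at which

$$\operatorname{median}(L_n)+\sqrt{\epsilon\ln(1/\delta)/n}\le\epsilon .$$

It also gives one rule, which does not know $P$, whose expected sample size exceeds $m^*(P)$ by a factor of order at most $1+\ln\ln(16d)/\ln(1/\delta)$. This order is optimal. The same rule never takes more than $\lceil(2d+2\sqrt{d\ln(3/\delta)}+\ln(3/\delta))/\epsilon\rceil$ draws.

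**Accuracy at all sample sizes:** Theorem 1 represents the errors $L_1,L_2,\dots$ jointly through one i.i.d. uniform sequence. It follows (Theorem 2) that a rule based on the number of draws touching the band fails no more often than a Bernoulli random walk crosses the corresponding boundary. With $k$ touching draws and fixed $\delta$, one may therefore stop after $(k+O(\sqrt{k\ln\ln k}))/\epsilon$ draws in any dimension, and the order of the second term is optimal. Adding up the sharp fixed-sample bounds gives $\sqrt{k\ln k}$ in its place.

**Outline:** Section 2 states the definitions and theorems. Section 3 applies them to SVARs, and Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

Let $\theta_1,\theta_2,\dots$ be i.i.d. from a distribution that gives probability one to $S$, and write $X_m=\lambda(\theta_m)$ for a measurable $\lambda$. The algorithm and its error are those of MON:

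$$[\widehat\lambda_M]\equiv\prod_{j=1}^d\Big[\min_{m\le M}X_{mj},\ \max_{m\le M}X_{mj}\Big],\qquad L_M\equiv P\big(\lambda(\theta)\notin[\widehat\lambda_M]\big).$$

The sequence $L_M$ is nonincreasing. Only the law of $X_m$ matters, and every distribution on $\mathbb R^d$ arises from some region. We therefore write $P$ for that law, and $\mathbb P_P,\mathbb E_P$ for probabilities and expectations over the sequence of draws. Each draw carries an independent *mark* $\xi_m$, uniform on $[0,1]$, which serves to break ties and to randomize. We call $P$ *tie-free* if each coordinate has a continuous distribution function.

Throughout, $\ell\equiv\ln(1/\delta)$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 2.1 Learning $[\lambda(S)]$ with a stopping rule

**Definition 1** (Valid stopping rule)**.** *A stopping rule is a stopping time $\tau\ge1$ for the sequence $(X_m,\xi_m)$. It is* valid *if, for every distribution $P$ on $\mathbb R^d$,*

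$$\mathbb P_P(\tau<\infty,\ L_\tau\ge\epsilon)\le\delta .$$

*The* sample complexity at $P$ *is $m^*(P)\equiv\inf\{\mathbb E_P\tau:\tau\text{ is valid}\}$.*

MON study the valid rules that are constant. Nothing is lost by keeping their algorithm if the output must lie inside $[\lambda(S)]$. The region could consist of the observed draws alone, so any such output is a subset of $[\widehat\lambda_\tau]$ and has error at least $L_\tau$.

### 2.2 Misclassification error and the draws that touch the band

Each of the $2d$ endpoints of $[\widehat\lambda_M]$ is attained by some draw, which we call its *leader*. If several draws attain it, the leader is the one with the smallest mark. Let $K_M$ be the number of distinct leaders, and let

$$\kappa_M\equiv\min\{K_M,\,2d-1\}.$$

When $P$ is tie-free, $K_M$ is the number of plotted curves that touch the envelope.

**Theorem 1.** *For every $P$ and every $n$ there are i.i.d. uniform variables $U_1,\dots,U_n$, which are functions of the first $n$ marked draws, such that almost surely*

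$$\#\{m\le M:U_m<L_M\}\le\kappa_M\qquad\text{for all }M\le n. \tag{3}$$

*If $P$ is tie-free, then also*

$$K_M\le\#\{m\le M:U_m\le L_M\}\qquad\text{for all }M\le n. \tag{4}$$

*Proof.* See Appendix A.1. □

At a single $M$, inequality (3) yields (2) and bounds of the form in Calafiore (2026). The new feature is that the same uniform variables serve for every $M$. For example, if $P$ is tie-free, then at all sample sizes $|L_M-K_M/M|$ is at most the Kolmogorov–Smirnov statistic of $U_1,\dots,U_M$.[2]

[2] The proof uses the idea of cutting the sample space adaptively into statistically equivalent blocks (Tukey (1947); Fraser (1951); Kemperman (1956)). We add an order of cutting that passes through the bands of all sample sizes, from the last to the first.

Let $M_1\le M_2\le\cdots$ be positive integers. As in Garatti, Carè and Campi (2023), consider stopping once the sample is large relative to the number of leaders:

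$$\sigma\equiv\min\{M:M\ge M_{\kappa_M}\}.$$

Let $Z_M$ denote the number of successes in the first $M$ of a sequence of independent trials with success probability $\epsilon$.

**Theorem 2.** *For every $d$ and $P$,*

$$\mathbb P_P(L_\sigma\ge\epsilon)\le\mathbb P\big(Z_{M_k}\le k\text{ for some }1\le k\le 2d-1\big).$$

*Conversely,*

$$\sup_{d,P}\mathbb P_P(L_\sigma\ge\epsilon)\ge\mathbb P\big(Z_{M_k}\le k-1\text{ for some }k\ge1\big).$$

*Proof.* See Appendix A.2. □

The worst-case failure probability over all dimensions is thus determined up to one unit in the count. Applying a fixed-sample bound at each $M_k$ would give the sum of the probabilities $\mathbb P(Z_{M_k}\le k)$, whereas Theorem 2 gives the probability of the union. For the thresholds used below, the sum diverges as $d$ grows.

The converse also limits how small the thresholds can be. The event $Z_{M_k}\le k-1$ says that the $k$-th success comes after time $M_k$. Suppose that $\epsilon M_k\le k+a\sqrt{k\ln\ln k}$ for all large $k$, with $a<\sqrt{2(1-\epsilon)}$. Then the law of the iterated logarithm for sums of geometric variables shows that the supremum equals one.

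### 2.3 Learning $[\lambda(S)]$ with the fewest draws

For $i=0,1,2,\dots$ put

$$x_i\equiv\ln\frac{3(i+1)(i+2)}{\delta},\qquad N_i\equiv2^iN_0,\qquad N_0\equiv\lceil\ell/\epsilon\rceil,$$

and define

$$M_k\equiv\Big\lceil\frac{k+\frac32\sqrt{kx_i}+x_i}{\epsilon}\Big\rceil\quad\text{for }4^i\le k<4^{i+1},\qquad \bar M\equiv\min\{M:\mathbb P(Z_M\le2d-1)\le\delta/3\}.$$

**Definition 2** (Stopping rule for bands)**.** *The rule $\tau^*$ stops at the first $M$ at which one of the following holds:*

*(A) $M\ge M_{\kappa_M}$;*

*(B) $M=\bar M$;*

*(C) $M=2N_i$ for some $i$, and at most $\epsilon N_i-\sqrt{2\epsilon N_ix_i}$ of the last $N_i$ draws lie outside $[\widehat\lambda_{N_i}]$.*

Clause (C) is the usual check on fresh draws. It is included because atoms can leave many leaders on a band whose error is already zero.

Define

$$n(P)\equiv\min\Big\{n:\ \mathbb P_P\Big(L_n\le\epsilon-\sqrt{\epsilon\ell/n}\Big)\ge\tfrac12\Big\},\qquad \rho\equiv1+\frac{\ln\ln(16d)}{\ell}.$$

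Let $T_u\equiv\min\{M:L_M<u\}$ be the unobservable time at which the error falls below $u$.

**Theorem 3.** *Let $\epsilon,\delta\le1/8$ and $d\ge1$.*

*(a) For every $P$,*

$$c\,n(P)\le m^*(P)\le C\,n(P).$$

*(b) The rule $\tau^*$ is valid. It always satisfies*

$$\tau^*\le\Big\lceil\big(2d+2\sqrt{d\ln(3/\delta)}+\ln(3/\delta)\big)/\epsilon\Big\rceil,$$

*and for every $P$,*

$$\mathbb E_P\tau^*\le C\rho\,m^*(P).$$

*(c) For every valid rule $\tau$ there is a $P$ on $\mathbb R^d$ with $\mathbb E_P\tau\ge c\rho\,m^*(P)$.*

*(d) If $P$ is tie-free and $\gamma\in(0,1)$, then with probability at least $1-2\delta$,*

$$T_\epsilon\le\tau^*\le\max\Big\{T_{(1-\gamma)\epsilon},\ C\,\frac{\ell+\ln\ln(e/\gamma)}{\gamma^2\epsilon}\Big\}.$$

*Proof.* See Appendix A.3. □

Part (a) replaces both of MON's bounds by bounds that match under each distribution. We always have

$$\ell/\epsilon\le n(P)\le\lceil\max\{8d,4\ell\}/\epsilon\rceil, \tag{5}$$

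so their rate is the largest possible order of $n(P)$. The new ingredient in (a) is the lower bound. It shows that a valid rule cannot stop much before the error is below $\epsilon$ by a statistically detectable margin.

Parts (b) and (c) give the exact order of the cost of not knowing $P$. For comparison, a valid constant rule takes at least $3d/(16\epsilon)$ draws by MON's lower bound, while $n(P)\le\lceil4\ell/\epsilon\rceil$ for any $P$ supported on a line. The best factor for constant rules is therefore of order $1+d/\ell$. Sequential stopping replaces $d$ by $\ln\ln(16d)$.

Part (d) has no constant in front of $T_{(1-\gamma)\epsilon}$. Every valid rule must wait until $T_\epsilon$ with probability at least $1-\delta$. Whenever the first term in the maximum dominates, $\tau^*$ stops no later than an observer who sees $L_M$ and aims at the slightly smaller error $(1-\gamma)\epsilon$.

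We have not optimized the constants $c$ and $C$. They do not enter the rule or its guarantee. Under the least favorable distribution, $\tau^*$ can take somewhat more draws than the fixed size given by (2), because clause (B) uses $\delta/3$ in place of $\delta$.

## 3 Applications to SVARs

Consider an SVAR with $p\ge2$ variables, a fixed reduced form, and sign restrictions on the responses to one shock. The shock is indexed by a unit vector $\theta\in\mathbb R^p$. The response of a given variable at horizon $h$ is $v_h'\theta$, where $v_h$ depends only on the reduced form. Thus

$$\lambda(\theta)=(v_0'\theta,\dots,v_{d-1}'\theta).$$

The set $S$ is the intersection of the unit sphere with finitely many closed half-spaces, and we assume that it has positive surface measure. The algorithm of Rubio-Ramírez, Waggoner and Zha (2010) draws $\theta$ uniformly from $S$.

**Proposition 1.** *Let $\epsilon,\delta\le1/8$ and let $\theta$ be uniform on $S$.*

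*(i) Suppose that the closure of $\{\pm v_h/\|v_h\|:h\ge0,\ v_h\ne0\}$ has surface measure zero. Then there is an $n_0$, which depends on neither $d$ nor $\delta$, such that $\mathbb E\tau^*\le C(n_0+\ell/\epsilon)$ for every $d$.*

*(ii) Suppose that $v_h=\beta^h(v+O(r^h))$ for some real $\beta\neq0$, some $v\ne0$ and some $r\in(0,1)$. Then for every $d$,*

$$\mathbb E\tau^*\le \frac{C_0\ln(1/\epsilon)+C\ln(1/\delta)}{\epsilon},$$

*where $C_0$ depends only on the reduced form and on $S$.*

*Proof.* See Appendix A.4. □

The condition in (ii) holds when the companion matrix has a simple real eigenvalue that exceeds all others in modulus and appears in the response. The condition in (i) also covers a dominant pair of complex roots when $p\ge3$. Indeed, suppose that $v_h=\beta^h(a_1\cos h\omega+a_2\sin h\omega+o(1))$ with $a_1,a_2$ linearly independent. Then the directions accumulate only on a great circle. In both cases the expected number of draws stays bounded as horizons are added, while (1) and (2) grow linearly. The guarantee of $\tau^*$ holds whether or not these conditions do.

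For a sense of scale, take MON's choice of $d=17$ and $\epsilon=\delta=0.1$. Their bound prescribes 987 draws, and (2) prescribes roughly 410. Theorem 3(b) shows that $\tau^*$ never exceeds 527. The rule stops by draw 196 if at most six curves touch the envelope at that point. This count is hypothetical, as we have not re-estimated their model.

## 4 Conclusion

The linear dependence on dimension in MON's theorem describes the least favorable sampling distribution. We characterized the number of draws that their guarantee requires under every distribution. We also gave one stopping rule that attains this number up to an unavoidable factor that is doubly logarithmic in the dimension. Its main input is the number of curves that touch the reported band, which is available as a by-product of computing the band.

## A Appendix A

### A.1 Proof of Theorem 1

**Uniform coordinates:** Let $D=2d$. For $j\le d$ put $Y_{mj}=X_{mj}$ and $Y_{m,d+j}=-X_{mj}$. For $j\le D$, let $F_j$ be the distribution function of $Y_{mj}$ and set

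$$W_{mj}=F_j(Y_{mj}-)+\xi_m\big(F_j(Y_{mj})-F_j(Y_{mj}-)\big).$$

This is the distributional transform, so each $W_{mj}$ is uniform on $[0,1]$ (Rüschendorf (2009)). The vectors $W_m\in[0,1]^D$ are i.i.d. Almost surely, $W_{1j},\dots,W_{nj}$ are distinct for each $j$. Moreover, $W_{mj}$ is nondecreasing in $(Y_{mj},\xi_m)$ for the lexicographic order. Hence the leader for endpoint $j$ at time $M$ is the unique draw that attains $w_{Mj}\equiv\min_{m\le M}W_{mj}$.

For $w\in[0,1]^D$ define

$$A(w)=\{y\in[0,1]^D:y_j\le w_j\text{ for some }j\},\qquad H(w)=\mathbb P(W_1\in A(w)).$$

The function $H$ is nondecreasing. It is continuous because the marginals are uniform, and it satisfies $H(\mathbf 0)=0$ and $H(\mathbf 1)=1$.

A new draw outside $[\widehat\lambda_M]$ has $W_j\le w_{Mj}$ for some $j$. If $P$ is tie-free, a new draw with $W_j<w_{Mj}$ for some $j$ is outside the band. Therefore

$$L_M\le H(w_M),\quad\text{with equality if }P\text{ is tie-free}. \tag{6}$$

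**A path through all the bands:** For $I\subseteq\{1,\dots,n\}$ and $0\le M\le n$, let

$$w^I_{Mj}=\min\{W_{mj}:m\in I,\ m\le M\},$$

with $\min\varnothing=1$, and let $w^I_{n+1}=\mathbf 0$. Then $w^I_{n+1}\le w^I_n\le\dots\le w^I_0=\mathbf 1$.

Define a path $\pi^I:[0,D]\to[0,1]^D$ in stages $(M,j)$. The index $M$ runs from $n$ down to $0$, and for each $M$ the index $j$ runs from $1$ to $D$. In stage $(M,j)$, coordinate $j$ rises at unit speed from $w^I_{M+1,j}$ to its target $w^I_{Mj}$, and the other coordinates stay fixed. Put

$$t^I(y)=\min\{t:y\in A(\pi^I(t))\},\qquad \phi^I(y)=H\big(\pi^I(t^I(y))\big).$$

We drop the superscript when $I=\{1,\dots,n\}$, and we define $U_m\equiv\phi(W_m)$.

For $m\notin I$ the construction has two properties.

1. *Given $(W_i)_{i\in I}$, the variable $\phi^I(W_m)$ is uniform.* The conditional distribution function of $t^I(W_m)$ is $t\mapsto H(\pi^I(t))$. It is continuous, so the probability integral transform applies.

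2. *The paths $\pi^{I\cup\{m\}}$ and $\pi^I$ agree on $[0,t^I(W_m)]$.* If the paths differ, take the first stage $(M,j)$ in which their targets differ. In that stage $w^{I\cup\{m\}}_{Mj}=W_{mj}<w^I_{Mj}$. The paths coincide until coordinate $j$ reaches $W_{mj}$. At that time $t$ we have $W_m\in A(\pi^I(t))$, so $t\ge t^I(W_m)$.

**Independence:** Fix a permutation $s$ of $\{1,\dots,n\}$, and let

$$I_r=\{s(1),\dots,s(r)\},\qquad t_r=t^{I_{r-1}}(W_{s(r)}),\qquad V_r=\phi^{I_{r-1}}(W_{s(r)}).$$

By property 1, $V_1,\dots,V_n$ are i.i.d. uniform. The event $E_s=\{V_1<\dots<V_n\}$ therefore has probability $1/n!$.

By property 2, $V_r=H(\pi^{I_r}(t_r))$. By definition, $V_{r+1}=H(\pi^{I_r}(t_{r+1}))$. Hence $t_1<\dots<t_n$ on $E_s$. Repeated use of property 2 then shows that $\pi=\pi^{I_{r-1}}$ on $[0,t_r]$. It follows that $U_{s(r)}=V_r$ for all $r$ on $E_s$.

In particular, the events $E_s$ are disjoint, so their union has probability one. For any Borel set $B\subseteq[0,1]^n$,

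$$\mathbb P(U\in B)=\sum_s\mathrm{Leb}\big(B\cap\{u_{s(1)}<\dots<u_{s(n)}\}\big)=\mathrm{Leb}(B).$$

Thus $U_1,\dots,U_n$ are i.i.d. uniform.

**Counting leaders:** Fix $M\le n$. The path $\pi$ passes through $w_M$ at time $\bar t=\sum_jw_{Mj}$. Every $m\le M$ with $U_m<H(w_M)$ has $t(W_m)<\bar t$. If there is such an $m$, let $t^*<\bar t$ be the largest of these times. For each such $m$ there is a $j$ with

$$W_{mj}\le\pi_j(t^*)\le w_{Mj}\le W_{mj}.$$

So $m$ is the leader for an endpoint $j$ at which $\pi_j(t^*)=w_{Mj}$. At most $D-1$ endpoints have this property, because $\pi(t^*)\ne w_M$. The number of such $m$ is therefore at most $\kappa_M$, and (6) gives (3).

Conversely, every leader has $W_m\in A(w_M)$, and hence $U_m\le H(w_M)$. Equality in (6) gives (4). □

### A.2 Proof of Theorem 2

**Proof of upper bound.** We have $\sigma\le M_{2d-1}$. Apply Theorem 1 with $n=M_{2d-1}$, and take $Z_M=\#\{m\le M:U_m<\epsilon\}$. Suppose that $L_\sigma\ge\epsilon$, and let $k=\kappa_\sigma$. Then $M_k\le\sigma$, and (3) gives $Z_{M_k}\le Z_\sigma\le k$.

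**Proof of lower bound.** Let $P_q$ put mass $1-q$ at the origin and mass $q/d$ at each coordinate vector $e_1,\dots,e_d$. Let $R_M$ count the nonzero draws among the first $M$. A vector $e_j$ that has not been drawn lies outside the band. Among the draws at the origin, only the one with the smallest mark can be a leader. Hence, under $P_q$,

$$L_M\ge q(1-R_M/d),\qquad K_M\le R_M+1. \tag{7}$$

Fix $k_0$ and $q>\epsilon$. Take $d$ so large that $q(1-M_{k_0}/d)\ge\epsilon$. If $R_{M_k}\le k-1$ for some $k\le k_0$, then $\kappa_{M_k}\le k$, so $\sigma\le M_k$ and $L_\sigma\ge\epsilon$. The probability of this event does not depend on $d$ and is continuous in $q$. Let $q\downarrow\epsilon$ and then $k_0\to\infty$. □

### A.3 Proof of Theorem 3

Note that $\ell\ge\ln8>2$. Write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$. We use the elementary bounds

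$$a\ln\frac1b-\ln2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)},\qquad \mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2a}\ \ \text{for }a>b. \tag{8}$$

We also use the data-processing inequality: if an event $G$ depends only on the first $n$ marked draws, then $\mathrm{kl}(\mathbb P_P(G),\mathbb P_Q(G))\le n\,\mathrm{KL}(P\|Q)$. The next lemma is standard.

**Lemma 1.** *(i) For $x,y>0$,*

$$\mathbb P\big(\epsilon M\ge(1+y/2)Z_M+x/y+x\text{ for some }M\big)\le e^{-x}.$$

*(ii) Let $\gamma\in(0,1]$, and let $Z'_M$ count successes in independent trials with success probability at most $(1-\gamma)\epsilon$. For every $m\ge1$,*

$$\mathbb P\big(Z'_M\ge(1-\gamma/2)\epsilon M\text{ for some }M\ge m\big)\le e^{-\gamma^2\epsilon m/8}.$$

*Proof.* By Ville's inequality, a nonnegative supermartingale that starts at one reaches $e^x$ with probability at most $e^{-x}$.

(i) Let $s=y/(1+y)$. The process $(1-s)^{Z_M}e^{s\epsilon M}$ is such a supermartingale. Since $-\ln(1-s)=\ln(1+y)\le s(1+y/2)$, it reaches $e^x$ on the stated event.

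(ii) We may assume that the success probability equals $u=(1-\gamma)\epsilon>0$. Let $a=(1-\gamma/2)\epsilon$. On the stated event, the likelihood ratio of $a$ against $u$ reaches $e^{m\,\mathrm{kl}(a,u)}$. By (8), $\mathrm{kl}(a,u)\ge\gamma^2\epsilon/8$. □

**Proof of validity and of the bound on $\tau^*$.** We show that each clause stops with $L_M\ge\epsilon$ with probability at most $\delta/3$. Note that $\sum_ie^{-x_i}=\delta/3$.

*Clause (A).* We cover the boundary by lines on geometric ranges, as in Darling and Robbins (1967) and Howard et al. (2021). Put $y_i=\sqrt{x_i}/2^i$. For $4^i\le k<4^{i+1}$ let $a=\sqrt k/2^i\in[1,2)$. Then

$$y_ik/2+x_i/y_i=\sqrt{kx_i}\,(a/2+1/a)\le\tfrac32\sqrt{kx_i}.$$

So $Z_{M_k}\le k$ implies the event in Lemma 1(i) with $(x,y)=(x_i,y_i)$. Theorem 2 and a union bound over $i$ give $\delta/3$.

*Clause (B).* By (3), $\mathbb P_P(L_{\bar M}\ge\epsilon)\le\mathbb P(Z_{\bar M}\le2d-1)\le\delta/3$. Lemma 1(i) with $x=\ln(3/\delta)$ and $y=\sqrt{x/d}$ shows that $\bar M\le\lceil(2d+2\sqrt{dx}+x)/\epsilon\rceil$. This is the bound on $\tau^*$ in part (b).

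*Clause (C).* Given the first $N_i$ draws, the count in the $i$-th check is $\mathrm{Bin}(N_i,L_{N_i})$. If $L_{N_i}\ge\epsilon$, Chernoff's lower-tail bound shows that the check passes with probability at most $e^{-x_i}$. Since $L_{2N_i}\le L_{N_i}$, summing over $i$ gives $\delta/3$.

This argument applies to any positive integer $N_0$.

**Proof of upper bounds.**

**Lemma 2.** *Run the rule of Definition 2 with any positive integer $N_0$. Suppose that $\gamma\in(0,1]$ and $\mathbb P_P(L_n\le(1-\gamma)\epsilon)\ge1/2$. Let $b=\max\{1,\ell/(\gamma^2\epsilon N_0)\}$. Then*

$$\mathbb E_P\tau^*\le C\Big(N_0+n+\frac{\ell+\ln\ln(eb)}{\gamma^2\epsilon}\Big).$$

*Proof.* The band of $m$ draws contains the bands of $\lfloor m/n\rfloor$ disjoint groups of $n$ draws. Hence

$$\mathbb P_P\big(L_m>(1-\gamma)\epsilon\big)\le2^{-\lfloor m/n\rfloor}. \tag{9}$$

Let $i^*$ be the first $i$ with $N_i\ge n$ and $\gamma^2\epsilon N_i\ge8x_i$. Both inequalities persist for larger $i$, because $x_{i+1}\le2x_i$. For $i=i^*+r$, the cutoff in clause (C) is at least $(1-\gamma/2)\epsilon N_i$. By (9) and Lemma 1(ii), that check fails with probability at most $2^{-2^r}+e^{-2^r}\le2^{1-2^r}$. Therefore

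$$\mathbb E_P\tau^*\le2N_{i^*}\Big(1+\sum_{r\ge0}2^r\,2^{1-2^r}\Big)\le8N_{i^*}.$$

If $i^*=0$ we are done. Otherwise let $i=i^*-1$. If $N_i<n$ we are also done. In the remaining case $\gamma^2\epsilon N_i<8x_i$, so $2^i<8bx_i/\ell$. Since

$$x_i\le\ell+\ln3+2\ln(i+2)\le C\ell\,2^{i/2},$$

we obtain $2^{i/2}\le Cb$. Thus $i+2\le C\ln(eb)$ and $x_i\le C(\ell+\ln\ln(eb))$. The claim follows from $N_{i^*}<16x_i/(\gamma^2\epsilon)$. □

We next verify (5). Its lower bound follows from $L_n\ge0$. For its upper bound, at most $2d$ of $n+1$ draws lie outside the band of the others, so exchangeability gives $\mathbb E_PL_n\le2d/(n+1)$. If $n\ge\max\{8d,4\ell\}/\epsilon$, then $\sqrt{\epsilon\ell/n}\le\epsilon/2$, and Markov's inequality gives $L_n\le\epsilon/2$ with probability at least $1/2$. For a distribution on a line, the same argument applies with $2$ in place of $2d$.

Now apply Lemma 2 with $n=n(P)$ and $\gamma^2=\ell/(\epsilon n(P))\le1$. The choice $N_0=n(P)$ gives a valid rule with $b=1$. Hence $m^*(P)\le Cn(P)$, which is the upper bound in (a).

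For the choice $N_0=\lceil\ell/\epsilon\rceil$ in Definition 2, inequality (5) gives $N_0\le n(P)$ and $b\le\epsilon n(P)/\ell\le5d$. Hence $\mathbb E_P\tau^*\le C\rho\,n(P)$. Together with the lower bound in (a), this completes part (b).

**Proof of lower bound in (a).** Let $\tau$ be valid with $\mathbb E_P\tau<\infty$, and put $n=\lfloor16\,\mathbb E_P\tau\rfloor$. Then $\mathbb P_P(\tau\le n)\ge15/16$.

*Step 1: $n\ge\ell/(2\epsilon)$.* Let $Q$ be the mixture that gives weight $1-\epsilon$ to $P$ and weight $\epsilon$ to a point $z$. A band that omits $z$ has error at least $\epsilon$ under $Q$. Validity therefore gives

$$\delta\ge(1-\epsilon)^n\,\mathbb P_P\big(\tau\le n,\ z\notin[\widehat\lambda_n]\big).$$

Letting $\|z\|\to\infty$ yields $\delta\ge\frac{15}{16}(1-\epsilon)^n$. The claim follows because $-\ln(1-\epsilon)\le8\epsilon/7$ and $\ell>2$.

*Step 2: the error is below $\epsilon$ by a margin.* Put $\gamma=\frac1{16}\sqrt{\ell/(\epsilon n)}$, which is less than $1/2$ by Step 1. We claim that

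$$\mathbb P_P\big(L_{2n}\le(1-\gamma)\epsilon\big)\ge1/2. \tag{10}$$

Suppose not. We would like to move mass onto the set that the band misses, but that set is random. We use an independent sample to find a fixed substitute for it.

Let $V$ be the complement of the band of draws $n+1,\dots,2n$. The variable $P(V)$ has the same law as $L_n$, and

$$\mathbb P_P(L_n\ge\epsilon)\le\mathbb P_P(\tau>n)+\delta\le3/16.$$

Consequently the event

$$\{\tau\le n,\quad P(V)<\epsilon,\quad L_{2n}>(1-\gamma)\epsilon\}$$

has probability greater than $1/4$. By Fubini's theorem, we can fix the values of draws $n+1,\dots,2n$ so that the corresponding section $G$ has $\mathbb P_P(G)>1/4$. The event $G$ depends only on the first $n$ marked draws. The set $V$ is now fixed, and $v\equiv P(V)\in(0,\epsilon)$.

Define $Q$ by its density with respect to $P$. The density equals $1+2\gamma$ on $V$ and $(1-(1+2\gamma)v)/(1-v)$ elsewhere.

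On $G$, consider the complement of the band formed by the first $n$ draws and the $n$ fixed points. This set is contained in $V$, is disjoint from $[\widehat\lambda_\tau]$, and has $P$-measure greater than $(1-\gamma)\epsilon$. The error of $[\widehat\lambda_\tau]$ under $Q$ is therefore at least $(1+2\gamma)(1-\gamma)\epsilon\ge\epsilon$. Validity gives $\mathbb P_Q(G)\le\delta$. By data processing and (8),

$$\mathrm{kl}(1/4,\delta)\le n\,\mathrm{kl}\big(v,(1+2\gamma)v\big)\le\tfrac{16}{3}\gamma^2\epsilon n=\ell/48 .$$

On the other hand, $\mathrm{kl}(1/4,\delta)\ge\ell/40$ for all $\delta\le1/8$. At $\delta=1/8$ the left side exceeds $0.057$ and the right side is below $0.052$. The derivative of the left side with respect to $\ell$ is $\frac14-\frac{3\delta}{4(1-\delta)}\ge\frac17$. This contradiction proves (10).

*Step 3.* We have $\gamma\epsilon=\sqrt{\epsilon\ell/(256n)}$ and $L_{256n}\le L_{2n}$. Hence (10) gives $n(P)\le256n\le4096\,\mathbb E_P\tau$. □

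*Remark:* The distribution $Q$ in Step 2 samples from the same region as $P$. That step needs only $\mathbb P_P(\tau\le n)\ge15/16$ and $n\ge\ell/(2\epsilon)$. So a rule that knows $S$ and $\lambda$, and is valid only for distributions on $S$, still satisfies $n(P)\le C(\mathbb E_P\tau+\ell/\epsilon)$.

**Proof of (c).** The argument adapts the iterated-logarithm lower bound of Farrell (1964) to finitely many scales. We always have $\mathbb E_P\tau\ge m^*(P)$. It therefore suffices to treat $d\ge e^{81}$ and to find a $P$ with $\mathbb E_P\tau\ge c\,m^*(P)\ln\ln(16d)/\ell$.

Let $J=\lfloor\sqrt{\ln d}\rfloor\ge9$, so that $J^{4J}\le e^{J^2}\le d$. For $1\le i\le J$ put

$$\gamma_i=J^{-i},\qquad q_i=(1-\gamma_i)\epsilon,\qquad t_i=\frac{\ln J}{100\gamma_i^2\epsilon}.$$

Let $q_0=(1+2\gamma_J)\epsilon$ and $t_0=0$. Write $\mathbb P_i,\mathbb E_i$ for sampling from the distribution $P_{q_i}$ of Appendix A.2. By (8),

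$$\mathrm{KL}(P_{q_i}\|P_{q_0})=\mathrm{kl}(q_i,q_0)\le12\gamma_i^2\epsilon. \tag{11}$$

Under $P_{q_i}$ with $i\ge1$, the first draw is the origin with probability at least $7/8$, and in that case $L_n\le q_i$ for all $n$. Hence $n(P_{q_i})\le\lceil\ell/(\gamma_i^2\epsilon)\rceil$. By part (a), it is enough to show that $\mathbb E_i\tau>t_i/10$ for some $i\ge1$. Suppose that this fails for every $i$.

Let $F=\{\tau<\infty,\ R_\tau\le\gamma_Jd\}$. By (7), on $F$ the error under $P_{q_0}$ is at least $(1+2\gamma_J)(1-\gamma_J)\epsilon\ge\epsilon$. Hence $\mathbb P_0(F)\le1/8$. For each $i\ge1$ we have three bounds.

1. Markov's inequality gives $\mathbb P_i(\tau>t_i)\le1/10$.

2. Wald's identity gives $\mathbb E_iR_\tau=q_i\mathbb E_i\tau\le J^{2J}\ln J/1000$. Since $\gamma_Jd\ge J^{3J}$, we have $\mathbb P_i(F^c)\le1/10$.

3. Pinsker's inequality and (11) give $\mathbb P_i(F,\ \tau\le t_{i-1})\le1/8+\sqrt{0.06\ln J}/J\le3/10$.

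So $G_i=F\cap\{t_{i-1}<\tau\le t_i\}$ has $\mathbb P_i(G_i)\ge1/2$. This event depends only on the first $\lfloor t_i\rfloor$ marked draws. Data processing, (8) and (11) give

$$\tfrac12\ln\frac1{\mathbb P_0(G_i)}-\ln2\le0.12\ln J,$$

and hence $\mathbb P_0(G_i)\ge J^{-0.24}/4$. The $G_i$ are disjoint subsets of $F$, so $J^{0.76}/4\le1/8$. This is a contradiction. □

**Proof of (d).** Validity gives $\tau^*\ge T_\epsilon$ with probability at least $1-\delta$. For the other inequality, let $u=(1-\gamma)\epsilon$ and

$$m_0=\Big\lceil\frac{32\big(4+\ell+2\ln\log_4(4/\gamma)\big)}{\gamma^2\epsilon}\Big\rceil\le C\,\frac{\ell+\ln\ln(e/\gamma)}{\gamma^2\epsilon}.$$

We first show that

$$M\ge m_0\ \text{ and }\ 1\le k\le(1-\gamma/2)\epsilon M\quad\Longrightarrow\quad M_k\le M. \tag{12}$$

Put $y=\gamma^2\epsilon M\ge128$ and $i=\lfloor\log_4k\rfloor$. Since $k\le y/\gamma^2$, we have $i+2\le(2+\log_4y)\log_4(4/\gamma)$. Therefore

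$$x_i\le\big[\ell+\ln3+2\ln\log_4(4/\gamma)\big]+2\ln(2+\log_4y)\le\frac y{32}+\frac y{32}.$$

It follows that

$$k+\tfrac32\sqrt{kx_i}+x_i\le\epsilon M\Big(1-\frac\gamma2+\frac{3\gamma}8+\frac{\gamma^2}{16}\Big)\le\epsilon M,$$

which proves (12).

Apply Theorem 1 with $n=\bar M$, and let $Z'_M=\#\{m\le M:U_m\le u\}$. By (4), $\kappa_M\le Z'_M$ whenever $L_M\le u$. By Lemma 1(ii), outside an event of probability at most $e^{-\gamma^2\epsilon m_0/8}\le\delta$, we have $Z'_M<(1-\gamma/2)\epsilon M$ for all $M\in[m_0,\bar M]$.

Outside that event, take $M=\max\{T_u,m_0\}$. If $M\le\bar M$, then (12) shows that clause (A) holds at $M$. If $M>\bar M$, then clause (B) holds earlier. In both cases $\tau^*\le M$. □

### A.4 Proof of Proposition 1

Let $L_n^\infty$ be the probability that a new draw leaves the band of the first $n$ draws at some horizon $h\ge0$. Then $L_n\le L_n^\infty$ for every $d$. If $\mathbb EL^\infty_{n_0}\le\epsilon/4$, Markov's inequality and Lemma 2 with $\gamma=1/2$ give $\mathbb E\tau^*\le C(n_0+\ell/\epsilon)$. It remains to find such an $n_0$.

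(i) Let $\mathcal Z$ be the compact set of directions in the statement. Almost surely the draws are dense in the interior of $S$ relative to the sphere. Almost every $\theta\in S$ lies in this interior and outside $\mathcal Z$. Fix such a $\theta$.

For $z\in\mathcal Z$, the only local maximum of $\vartheta\mapsto z'\vartheta$ on the sphere is $z$, which differs from $\theta$. So some draw has $z'\theta_m>z'\theta$. The open sets $\{z:z'\theta_m>z'\theta\}$ therefore cover $\mathcal Z$, and finitely many of them suffice. Since $\mathcal Z$ is symmetric, for large $n$ the response of $\theta$ lies in the band at every horizon. Dominated convergence gives $\mathbb EL_n^\infty\to0$.

(ii) The constants $C_1,\dots,C_4$ below depend only on the reduced form and on $S$. Write $v_h=\beta^h(v+\eta_h)$ with $\|\eta_h\|\le C_1r^h$.

A coordinate of a uniform point on the sphere has density proportional to $(1-t^2)^{(p-3)/2}\le(1-t^2)^{-1/2}$. Since $S$ has positive measure, it follows that $\mathbb P(|v'(\theta_1-\theta_2)|\le s)\le C_2\sqrt s$ for all $s>0$.

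Fix an integer $h_0$. Outside an event of probability at most $C_3(n+1)^2r^{h_0/2}$, every pair among $n+1$ draws satisfies $|v'(\theta_m-\theta_{m'})|>2C_1r^{h_0}$. In that case each horizon $h\ge h_0$ ranks the draws in the order of $v'\theta$ or in the reverse order. At most $2h_0+2$ draws then lie outside the band of the others. By exchangeability,

$$\mathbb EL_n^\infty\le\frac{2h_0+2}{n+1}+C_3(n+1)^2r^{h_0/2}.$$

The choice $h_0=\lceil6\ln(n+1)/\ln(1/r)\rceil$ gives $\mathbb EL_n^\infty\le C_4\ln(n+1)/(n+1)$. So we may take $n_0$ of order $\ln(1/\epsilon)/\epsilon$. □
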